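\documentclass[12pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,titlesec}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rLI}{\mathrm{LI}}
\newcommand{\tc}{\mathbin{\hat{\ast}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

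\title{\large\textbf{THE STRUCTURAL EQUATION PROCESS REPRESENTATION}\\
\normalsize\textbf{A PROOF BY ONE FACTORISATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural vector autoregressive (SVAR) processes are a standard model for causal reasoning about time series. Reiter, Gerhardus, Wahl and Runge showed that, under stability conditions, an SVAR process with latent components obeys a linear system of equations on its finite process graph, and that this system determines its auto-covariance sequence. Their proof substitutes the autoregression into itself repeatedly and takes a limit of Gaussian processes. We derive the theorem from one factorisation of the autoregressive filter. One factor holds the direct effect-filters. The other defines a second, decoupled SVAR process, made up of the internal dynamics and the latent processes. The resulting identities hold almost surely and need no Gaussian assumption. Finally, we show that the theorem's summability hypothesis is automatic when there are no contemporaneous cycles.
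\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} causal inference; time series; SVAR process; process graph}

\section{Introduction}
A linear structural equation model writes each variable as a weighted sum of its parents in a causal graph, plus noise \cite{pearl}. Its counterpart for time series is the \textit{structural vector autoregressive (SVAR)} process \cite{lutkepohl}, whose causal graph has a vertex for every component at every time. Merging the vertices of each component and dropping self-edges leaves the finite \emph{process graph}.

The main theorem of Reiter, Gerhardus, Wahl and Runge \cite[Theorem 1]{part1} puts a linear model on this finite graph. Each observed process is the sum of its filtered parents and a noise process, its \emph{internal dynamics}. This is the \textit{structural equation process (SEP)} representation. It underlies the trek-rule of \cite{part1}, the identification theory of \cite{part2} and the estimators of \cite{asymptotic}.

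\paragraph{Earlier proofs and related ideas}
The proof in \cite[Appendices B and C]{part1} substitutes the equation of a process into itself $n$ times. It bounds the resulting filters by counting auto-dependency paths, establishes three limits in $\ell^1$, and transfers them to Gaussian processes with L\'evy's continuity theorem. The papers \cite{part2,asymptotic} quote the result. Reiter \cite{periodic} also refers to earlier work for the stationary case, and constructs an analogue for periodic coefficients. We have not examined the proof of that analogue. Our comparison is with \cite{part1}, the only proof of the theorem as stated that we know.

The algebraic idea we use is not ours. Separating the diagonal of a linear system and dividing by it is the classical Jacobi splitting. Gon\c{c}alves and Warnick \cite[Section III]{goncalves} apply it to transfer matrices of deterministic systems to define dynamical structure functions, and it is the usual way to remove self-loops from a dynamic network, see e.g.\ \cite{weerts}. The corresponding formula for a single link appears in \cite[Lemma 1]{part1}, after the theorem and with no role in its proof. What we add is a choice of splitting whose block diagonal part is again a stable SVAR model, containing the whole latent block. The textbook lemma that defines the SVAR process then also settles summability, the structural equation and the vanishing of cross-covariances.

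The contributions of this paper are the following.
\begin{enumerate}
\item We prove the SEP representation (Theorem \ref{thm:sep}) from the single identity (\ref{eq:factorisation}). The proof allows cycles, contemporaneous links, links among latent processes and non-Gaussian noise. It uses no result of \cite{part1}, and the two standard lemmas it needs are proved in full.
\item With the same identity, we reduce the theorem's hypothesis on the series $\sum_k\Lambda^k$ to a condition on the contemporaneous coefficients (Proposition \ref{prop:series}). This is a supplement, and the proof of Theorem \ref{thm:sep} does not depend on it.
\end{enumerate}
Section \ref{sec:illustration} shows the factorisation on a small example, and Section \ref{sec:preliminaries} sets up filters and SVAR processes. The theorem and its proof are in Section \ref{sec:sep}. We close in Section \ref{sec:outlook}.

\section{Illustration of the main argument}\label{sec:illustration}
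Take observed processes $U,W$ and a latent process $H$ with
\begin{align*}
\X_U(t)&=a\X_U(t-1)+g\X_H(t-1)+\eta_U(t),\\
\X_W(t)&=b\X_W(t-1)+e\X_U(t-1)+h\X_H(t-1)+\eta_W(t),\\
\X_H(t)&=c\X_H(t-1)+\eta_H(t),
\end{align*}
where $|a|,|b|,|c|<1$. Write $z$ for a delay of one step, and index rows by causes and columns by effects. The matrix of the system factorises as
\[
\begin{pmatrix}1-az&-ez&0\\0&1-bz&0\\-gz&-hz&1-cz\end{pmatrix}
=\begin{pmatrix}1&\frac{-ez}{1-bz}&0\\0&1&0\\ \frac{-gz}{1-az}&\frac{-hz}{1-bz}&1\end{pmatrix}
\begin{pmatrix}1-az&0&0\\0&1-bz&0\\0&0&1-cz\end{pmatrix}.
\]
Up to sign, the three fractions are the generating functions of the filters that the SEP representation attaches to the links $U\to W$, $H\to U$ and $H\to W$. The last matrix describes three stable autoregressions that do not interact. Their solutions are the internal dynamics of $U$ and $W$, and the latent process itself. The general proof is this computation, with $1-cz$ replaced by a matrix block. Table \ref{tab:comparison} sets it beside the original argument.

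\begin{table}[ht]
\centering\small
\begin{tabular}{p{38mm}p{52mm}p{44mm}}
\toprule
\textbf{Claim}&\textbf{Proof in \cite{part1}}&\textbf{Proof below}\\
\midrule
Effect-filters are summable&path counting and a majorant series&product of two summable filters\\
Structural equation&$n$-fold substitution, three $\ell^1$ limits, L\'evy's theorem&identity (\ref{eq:factorisation})\\
Solved form&left to the reader&geometric series\\
No cross terms in the noise covariance&left to the reader&one factor is block diagonal\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs. Both rely on the moving average form of a stable process and on the covariance formula for a filtered process.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}\label{sec:preliminaries}
We keep the notation of \cite{part1} where possible. Both lemmas of this section are textbook material, see \cite[Chapters 3 and 11]{brockwell} and \cite[Chapter 2]{lutkepohl}.

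\subsection{Filters and stationary processes}
A \emph{filter} is a sequence $A=(A(s))_{s\in\Z}$ of real matrices with $A(s)=0$ for $s<0$. It is \emph{summable} if $\sum_s\|A(s)\|<\infty$ in the operator norm, which is the same as entry-wise absolute summability. Convolution and tilted convolution are given by
\[
(A\ast y)(t)=\sum_{s\ge0}A(s)y(t-s),\qquad (y\tc A)(t)=\sum_{s\ge0}y(t+s)A(s).
\]
At each lag, the convolution of two filters is a finite sum. So convolution of filters is associative, whether or not they are summable, and $(A\ast B)^\top=B^\top\ast A^\top$. The unit $\iota$ equals $I$ at lag zero and vanishes elsewhere. We write $A^k$ for convolution powers and $\widehat A(z)=\sum_sA(s)z^s$.

We call a process $\Y$ \emph{stationary} if it is square integrable with mean zero and its \emph{auto-covariance sequence} $\bC_\Y(\tau)=\Ep[\Y(t)\Y(t-\tau)^\top]$ does not depend on $t$. Equalities between processes are meant almost surely.

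\begin{lemma}[Filtering]\label{lem:filter}
Let $A,B$ be summable filters and $\Y$ a stationary process, of matching dimensions. Then $B\ast A$ is summable, $A\ast\Y$ is stationary, and
\[
B\ast(A\ast\Y)=(B\ast A)\ast\Y,\qquad \bC_{A\ast\Y}=A\ast\bC_\Y\tc A^\top.
\]
\end{lemma}
\begin{proof}
We have $\sum_{r,s}\|B(r)\|\|A(s)\|<\infty$, and the $L^2$ norm of $\Y(t)$ is constant. Hence $B\ast A$ is summable, and both $\sum_sA(s)\Y(t-s)$ and $\sum_{r,s}B(r)A(s)\Y(t-r-s)$ converge absolutely in $L^2$. Grouping the double series by $r$, or by $r+s$, gives the first identity. By continuity of the inner product, $A\ast\Y$ has mean zero and
\[
\Ep\big[(A\ast\Y)(t)\,(A\ast\Y)(t-\tau)^\top\big]=\sum_{r,s}A(r)\bC_\Y(\tau+s-r)A(s)^\top.
\]
This gives stationarity and the second identity.
\end{proof}

\subsection{Structural vector autoregressive processes}
A \emph{white noise} is a stationary process $\eta$ such that $\bC_\eta(0)$ is diagonal and $\bC_\eta(\tau)=0$ for $\tau\ne0$.

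\begin{definition}[Stable SVAR process]\label{def:svar}
Let $\Phi$ be a square filter that vanishes beyond some lag $p$. It is \emph{stable} if $\det(I-\widehat\Phi(z))\ne0$ for all complex $z$ with $|z|\le1$. The \emph{SVAR process} of a stable $\Phi$, driven by a white noise $\eta$, is the stationary solution of $\X=\Phi^\top\ast\X+\eta$.
\end{definition}

The next lemma justifies this definition.

\begin{lemma}[Moving average form]\label{lem:ma}
If $\Phi$ is stable, then $\iota-\Phi$ has a summable two-sided inverse $\Psi_\Phi$, and $\Psi_\Phi^\top\ast\eta$ is the unique stationary solution of $\X=\Phi^\top\ast\X+\eta$. If $\Phi$ is block diagonal, then so is $\Psi_\Phi$.
\end{lemma}
\begin{proof}
The polynomial $\det(I-\widehat\Phi(z))$ has no zero in some disc about $0$ of radius greater than one. By Cramer's rule, $(I-\widehat\Phi(z))^{-1}$ is holomorphic there. Its Taylor coefficients at $0$ therefore form a summable filter $\Psi_\Phi$, which is block diagonal if $\Phi$ is. This filter inverts $\iota-\Phi$, because multiplying power series convolves their coefficients. By Lemma \ref{lem:filter}, the equation $(\iota-\Phi)^\top\ast\X=\eta$ is then equivalent to $\X=\Psi_\Phi^\top\ast\eta$.
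\end{proof}

\section{The structural equation process representation}\label{sec:sep}
From now on $\Phi=(\phi_{V,W})_{V,W\in\bV}$ is stable and $\X$ is its SVAR process, driven by $\eta$. The finite set $\bV$ is partitioned into observed indices $\bO$ and latent indices $\bL$, and $\bC_\bO,\bC_\bL$ are the auto-covariance sequences of $\X_\bO,\X_\bL$. We assume that
\begin{equation}\label{eq:graph}
\phi_{V,V}(0)=0\quad(V\in\bV),\qquad \phi_{W,H}=0\quad(W\in\bO,\ H\in\bL).
\end{equation}
In words, no process acts on itself instantaneously, and no observed process acts on a latent one. Every process consistent with a latent-component time series graph in the sense of \cite{part1} satisfies (\ref{eq:graph}). We need nothing else from the graph.

\subsection{Statement of the representation}
The following objects were introduced in \cite{part1}.

\begin{definition}[Direct effect-filter]\label{def:effect}
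For $W\in\bO$ and $V\in\bV\setminus\{W\}$, the filter $\Lambda_{V,W}$ is given by the recursion
\begin{equation}\label{eq:recursion}
\Lambda_{V,W}(s)=\phi_{V,W}(s)+\sum_{j=1}^p\Lambda_{V,W}(s-j)\phi_{W,W}(j),\qquad s\ge0.
\end{equation}
We put $\Lambda_{W,W}=0$, $\Lambda=(\Lambda_{V,W})_{V,W\in\bO}$ and $\Gamma=(\Lambda_{H,W})_{H\in\bL,W\in\bO}$.
\end{definition}

\begin{definition}[Internal dynamics]\label{def:internal}
The \emph{internal dynamics} of $W\in\bO$ is the stationary solution of $\X_W^\rI=\phi_{W,W}\ast\X_W^\rI+\eta_W$. The \emph{projected internal dynamics} is $\X_\bO^\rLI=\X_\bO^\rI+\Gamma^\top\ast\X_\bL$. The auto-covariance sequences of $\X_\bO^\rI$ and $\X_\bO^\rLI$ are written $\bC_\bO^\rI$ and $\bC_\bO^\rLI$.
\end{definition}

\begin{theorem}[SEP representation, {\cite[Theorem 1]{part1}}]\label{thm:sep}
Let $\Phi$ be stable and satisfy (\ref{eq:graph}). Suppose that
\begin{equation}\label{eq:auto}
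\sum_{k=1}^p|\phi_{W,W}(k)|<1\qquad\text{for all }W\in\bO,
\end{equation}
and that $\sum_{k\ge0}\Lambda^k$ converges at every lag to a summable filter $\Lambda^\infty$. Then $\Lambda$ and $\Gamma$ are summable, the processes of Definition \ref{def:internal} are well defined, and
\begin{align}
\X_\bO&=\Lambda^\top\ast\X_\bO+\Gamma^\top\ast\X_\bL+\X_\bO^\rI,\label{eq:structural}\\
\X_\bO&=(\Lambda^\infty)^\top\ast\X_\bO^\rLI,\label{eq:solved}\\
\bC_\bO&=(\Lambda^\infty)^\top\ast\bC_\bO^\rLI\tc\Lambda^\infty,\label{eq:acs}\\
\bC_\bO^\rLI&=\bC_\bO^\rI+\Gamma^\top\ast\bC_\bL\tc\Gamma.\label{eq:noise}
\end{align}
\end{theorem}

\begin{remark}[Relation to the printed statement]
In \cite{part1} the noise is Gaussian and (\ref{eq:auto}) is imposed on the latent processes too. The mode of convergence of $\sum_k\Lambda^k$ is not specified there, and our lag-wise hypothesis includes convergence in $\ell^1$. Three conventions need a comment.
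\begin{enumerate}
\item[(a)] The diagonal of $\Lambda$ is zero, since the process graph has no self-edges.
\item[(b)] Stability in Definition \ref{def:svar} says that $I-\Phi(0)$ is invertible and that the reduced form is stable in the sense of \cite{lutkepohl}. This is the notion invoked in \cite{part1}.
\item[(c)] We define $\X_\bO^\rLI$ as it is used in Section 2 and in the covariance formula of \cite{part1}. The display in Definition 5 of that paper has the coefficients $\phi_{H,W}(k)$ in place of $\Gamma$, which must be a misprint. To see this, take $\X_H=\eta_H$ and $\X_W(t)=\frac12\X_W(t-1)+\X_H(t-1)+\eta_W(t)$, with unit noise variances and only $W$ observed. Then (\ref{eq:solved}) reads $\X_W=\X_W^\rLI$. But $\X_W(t)$ has variance $8/3$, whereas $\X_W^\rI(t)+\X_H(t-1)$ has variance $7/3$.
\end{enumerate}
\end{remark}

\subsection{Proof by factorisation}
Delete from the model every link that enters an observed process from a different process, and call the remaining coefficients $\Theta$. With $D=\operatorname{diag}(\phi_{W,W})_{W\in\bO}$ and the observed indices listed first, we work with the three filters
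\[
\Phi=\begin{pmatrix}\Phi_{\bO\bO}&0\\ \Phi_{\bL\bO}&\Phi_{\bL\bL}\end{pmatrix},\qquad
\Theta=\begin{pmatrix}D&0\\0&\Phi_{\bL\bL}\end{pmatrix},\qquad
M=\begin{pmatrix}\iota-\Lambda&0\\-\Gamma&\iota\end{pmatrix}.
\]

\begin{proof}[Proof of Theorem \ref{thm:sep}]
\emph{The decoupled process.} Each $\phi_{W,W}$ with $W\in\bO$ is stable, since (\ref{eq:auto}) gives $|\widehat\phi_{W,W}(z)|<1$ for $|z|\le1$. The block $\Phi_{\bL\bL}$ is stable, since $\det(I-\widehat\Phi_{\bL\bL})$ divides $\det(I-\widehat\Phi)$. So $\Theta$ is stable. Let $\Y=\Psi_\Theta^\top\ast\eta$ be its SVAR process. The observed components of $\Y$ solve the equations that define the internal dynamics, and by Lemma \ref{lem:ma} these solutions are unique. Thus $\Y_\bO=\X_\bO^\rI$.

\emph{The factorisation.} We have
\begin{equation}\label{eq:factorisation}
\boxed{\ \iota-\Phi=M\ast(\iota-\Theta).\ }
\end{equation}
Indeed, for $W\in\bO$ and $V\ne W$, the $(V,W)$ entry reads $\phi_{V,W}=\Lambda_{V,W}\ast(\iota-\phi_{W,W})$, which is (\ref{eq:recursion}). The $(W,W)$ entry is $\iota-\phi_{W,W}$ on both sides, and the latent columns agree by inspection. Hence $M=(\iota-\Phi)\ast\Psi_\Theta$. In particular $\Lambda$ and $\Gamma$ are summable, and Lemma \ref{lem:filter} gives
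\[
M^\top\ast\X=\Psi_\Theta^\top\ast(\iota-\Phi)^\top\ast\X=\Psi_\Theta^\top\ast\eta=\Y.
\]
The observed rows of this equation are (\ref{eq:structural}). The latent rows say that $\Y_\bL=\X_\bL$.

\emph{The solved form.} The partial sums $S_n=\sum_{k=0}^n\Lambda^k$ satisfy $S_{n+1}=\iota+\Lambda\ast S_n$. At each lag this convolution is a finite sum, so letting $n\to\infty$ gives $(\iota-\Lambda)\ast\Lambda^\infty=\iota$. Equation (\ref{eq:structural}) says that $(\iota-\Lambda)^\top\ast\X_\bO=\X_\bO^\rLI$. Applying $(\Lambda^\infty)^\top$ yields (\ref{eq:solved}).

\emph{The covariances.} Both $\Psi_\Theta$ and $\bC_\eta$ are block diagonal, and therefore so is $\bC_\Y=\Psi_\Theta^\top\ast\bC_\eta\tc\Psi_\Theta$. That is, $\bC_\Y=\operatorname{diag}(\bC_\bO^\rI,\bC_\bL)$. Lemma \ref{lem:filter} applied to $\X_\bO^\rLI=(\iota\ \ \Gamma^\top)\ast\Y$ now gives (\ref{eq:noise}), and applied to (\ref{eq:solved}) it gives (\ref{eq:acs}).
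\end{proof}

\begin{remark}
Condition (\ref{eq:auto}) was used only in the first sentence of the proof. It can be weakened to the requirement that $1-\widehat\phi_{W,W}$ has no zero in the closed unit disc for any $W\in\bO$. The hypothesis on $\Lambda^\infty$ was not used for (\ref{eq:structural}) or (\ref{eq:noise}).
\end{remark}

\subsection{When the series of filters exists}
For cyclic process graphs, \cite[Appendix C]{part1} secures the hypothesis on $\Lambda^\infty$ by the sufficient condition $\sum_{V,W,k}|\phi_{V,W}(k)|<1$. The factorisation leads to an exact criterion for the hypothesis as we have stated it.

\begin{proposition}\label{prop:series}
Let $\Phi$ be stable and satisfy (\ref{eq:graph}) and (\ref{eq:auto}). Then $\sum_k\Lambda^k$ converges at every lag if and only if $\Phi_{\bO\bO}(0)$ has spectral radius less than one. In that case the limit is the summable filter
\[
\Lambda^\infty=(\iota-D)\ast\Psi_{\Phi_{\bO\bO}}.
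\]
In particular, Theorem \ref{thm:sep} applies whenever the contemporaneous links among the observed processes form no directed cycle.
\end{proposition}
The proof is in Appendix \ref{app:series}.

\begin{example}[Lag-wise convergence is weaker than $\ell^1$ convergence]\label{ex:feedback}
Take two observed processes and no latent ones, with $p=1$, $\Phi(0)=0$ and
\[
\Phi(1)=\begin{pmatrix}1/2&3/4\\-3/4&1/2\end{pmatrix},\qquad\text{so that}\qquad
\widehat\Lambda(1)=\begin{pmatrix}0&3/2\\-3/2&0\end{pmatrix}.
\]
The eigenvalues of $\Phi(1)$ have modulus $\sqrt{13}/4<1$, so $\Phi$ is stable. By Proposition \ref{prop:series}, Theorem \ref{thm:sep} applies. However, $\sum_s\Lambda^k(s)=\widehat\Lambda(1)^k$ is unbounded in $k$, so $\sum_k\Lambda^k$ diverges in $\ell^1$.
\end{example}

\section{Summary and outlook}\label{sec:outlook}
We have given a short proof of the SEP representation of \cite{part1} under weaker hypotheses.

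\subsection{Summary}
The recursion for the direct effect-filters states that $\iota-\Phi$ factors through the autoregressive filter of a decoupled model. That model is stable, so its filter can be inverted, which gives the structural equation. It is also block diagonal, which gives the decomposition of the noise covariance.

\subsection{Outlook}
In Example \ref{ex:feedback} the representation holds, although the series $\sum_k\widehat\Lambda(z)^k$ behind the frequency domain path-rule diverges at $z=1$. It would be of interest to know which of the identification results of \cite{part2} extend to such strongly coupled systems.

\appendix
\section{Proof of Proposition \ref{prop:series}: existence of the series of filters}\label{app:series}
By (\ref{eq:graph}) and (\ref{eq:recursion}) we have $\Lambda(0)=\Phi_{\bO\bO}(0)$, and so $\Lambda^k(0)=\Phi_{\bO\bO}(0)^k$. If the series converges at lag zero, these powers tend to zero, and the spectral radius is less than one.

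Conversely, a matrix of spectral radius less than one has norm less than one in some submultiplicative matrix norm \cite[Lemma 5.6.10]{horn}. Choose such a norm and $r\in(0,1)$ with $\|\Lambda(0)\|\le r$. Fix a lag $s\ge0$ and put $c=\max\{1,\|\Lambda(1)\|,\dots,\|\Lambda(s)\|\}$. For $k>s$, the sum
\[
\Lambda^k(s)=\sum_{\substack{s_1,\dots,s_k\ge0\\ s_1+\dots+s_k=s}}\Lambda(s_1)\cdots\Lambda(s_k)
\]
has at most $k^s$ terms, and in each term at most $s$ of the $s_i$ are positive. Hence $\|\Lambda^k(s)\|\le k^sc^sr^{k-s}$, which is summable in $k$.

It remains to identify the limit. Letting $n\to\infty$ at each lag in $S_{n+1}=\iota+S_n\ast\Lambda$ gives $\Lambda^\infty\ast(\iota-\Lambda)=\iota$. The identity (\ref{eq:factorisation}) was proved without any assumption on $\Lambda^\infty$, and its observed block is $\iota-\Phi_{\bO\bO}=(\iota-\Lambda)\ast(\iota-D)$. Therefore
\[
\Lambda^\infty\ast(\iota-\Phi_{\bO\bO})=\iota-D.
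\]
The filter $\Phi_{\bO\bO}$ is stable, since $\det(I-\widehat\Phi_{\bO\bO})$ divides $\det(I-\widehat\Phi)$. Convolving on the right with $\Psi_{\Phi_{\bO\bO}}$ gives the stated formula, whose right-hand side is summable by Lemmas \ref{lem:filter} and \ref{lem:ma}.

Finally, if the contemporaneous links among the observed processes form no directed cycle, then $\Phi_{\bO\bO}(0)$ is nilpotent and has spectral radius zero. \qed

\end{document}
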